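\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Stability Proof for Adaptive Event-triggered Formation Control under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhang, Zhao and Yu state that their observer-based adaptive formation controller, updated by a fixed-threshold trigger, keeps all errors bounded and has a positive minimum inter-execution time. Two explicit examples show that each conclusion is false as stated. This paper gives a short proof of both conclusions, for the same controller, under corrected hypotheses. The vehicle speeds, the uncertainty, the sampling errors and gaps, and the reference speed and acceleration are assumed bounded. The errors are then bounded for all controller and adaptation gains if the neural network takes the estimated speed as an input and the observer gains are symmetric positive definite. They are bounded for any network input if the observer is stable and the leakage exceeds an explicit level. A minimum inter-execution time follows if, in addition, the network input and the reference are regular and a bound on the discontinuous terms of the control law is below the threshold. The core of the proof is the sum of three elementary differential inequalities.
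\end{abstract}

\section{Introduction}
A formation of autonomous vehicles (AVs) must hold its shape although drag is uncertain and positions are measured only at sampling instants. Event-triggered control lowers the cost of this task by changing an input only when it has become out of date \cite{tabuada}. The analysis of such a scheme must show that the errors stay bounded and that the updates do not accumulate, which would be Zeno behavior. The second property is fragile: for several common triggers, arbitrarily small disturbances or noise destroy the minimum inter-execution time \cite{borgers}.

For adaptive backstepping, Xing et al.\ \cite{xing} developed fixed, relative and switched thresholds. Xue et al.\ \cite{xue} combined a fixed threshold with a sampling-based observer for vehicle platoons. Building on both, Wang, Zhang, Zhao and Yu \cite{wang} treated planar formations. Their main theorem \cite[Theorem~1]{wang} asserts bounds on six observer, tracking and parameter errors, and a positive minimum inter-execution time. Its proof uses a Lyapunov function of all these errors and an inequality for $\tanh$. Later work on related designs \cite{li1,li2,wang2} also places the parameter errors in the Lyapunov function. We know of no simpler proof of the theorem than the one in \cite{wang}.

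However, that proof has two gaps. Its estimate for the tracking errors omits the output injection terms of the observer. It also treats the control law as continuous, although the law contains a signum function and sampled data. Neither gap can be closed, because both conclusions have counterexamples. \emph{We therefore do not prove the literal statement.} We prove all of its conclusions, for the same controller, under added hypotheses. These hypotheses cannot simply be deleted, but we do not claim that they are the weakest possible.

The simplification comes from following the signals around the loop. The position observation error drives the tracking errors, these drive the network weights, and the weights drive the observer. Everything else, including the trigger and the $\tanh$ term, adds only linearly growing terms to the Lyapunov derivative. Adding one inequality for each link is the standard small-gain idea; see \cite{jiang}. The damping of the weights is the leakage of \cite{ioannou}, and the inter-execution estimate adapts the usual rate argument \cite{tabuada,xing}. Table~\ref{comp} compares the two proofs. The contributions are the following.

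\begin{enumerate}
\item We give a short, self-contained proof of the six error bounds, assuming bounded speeds and data and one of two design conditions. Under the first, the network reads the estimated speed and the observer gains are symmetric positive definite. The decay of the Gaussians then cuts the loop, and no other gain is restricted. The second allows any network input, and requires a stable observer and enough leakage.
\item For a regular reference and network input, we obtain a minimum inter-execution time when the discontinuous terms are smaller than the threshold. If the signum is smoothed, Zeno behavior is excluded without this smallness condition.
\item We give a counterexample to each conclusion of the original statement.
\end{enumerate}

Sections~\ref{sec2} and~\ref{sec3} describe the closed loop and the design conditions. Section~\ref{sec4} contains the theorem and its proof, Section~\ref{sec5} the examples, and Section~\ref{sec6} closing remarks.

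\begin{table}[!t]
\caption{Ingredients of the two boundedness proofs}
\label{comp}
\centering
\begin{tabular}{lll}
\toprule
Ingredient & Wang et al.\ \cite{wang} & This paper\\
\midrule
Inequality for $\tanh$ & used & not used\\
Parameter errors in the Lyapunov function & used & not used\\
Lyapunov matrix of the observer & $4N\times4N$ & explicit under (H1), $4\times4$ under (H2)\\
Lower bound on the leakage & needed & only under (H2)\\
Injection terms in the tracking estimate & omitted & included\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec2}
The model, observer and controller are those of \cite{wang}. Norms are Euclidean or induced, and $\phi_{\min}(M)$ is the least eigenvalue of the symmetric part of $M$. The index $i=1,\dots,N$ labels the vehicles, and $j=1,2$ labels the longitudinal and lateral directions.

\subsection{Dynamical Modeling of AVs}
The position and speed $x_i,v_i\in\mathbb R^2$ of AV-$i$ obey
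\begin{equation}\label{plant}
\dot x_i=v_i,\qquad \dot v_i=u_i+D_i,\qquad D_{i,j}=W_{i,j}^{*T}\Lambda_{i,j}(\gamma_i)+\sigma_{i,j}.
\end{equation}
The ideal weights $W^*_{i,j}\in\mathbb R^l$ are constant and the approximation error $\sigma_i$ is bounded. Each of the $l$ entries of $\Lambda_{i,j}(\gamma)$ is a Gaussian $\exp(-\|\gamma-\gamma^*\|^2/\varphi^2)$ with its own center and width. Thus $\|\Lambda_{i,j}\|^2\le l$, and $D_i$ is bounded. The network input $\gamma_i$ is not specified in \cite{wang}.

\subsection{Observer Design}
Let $\overline x_i$ be the position sample taken at time $t_k$ and held on $[t_k,t_{k+1})$. The observer is
\begin{equation}\label{obs}
\dot{\hat x}_i=\hat v_i+C_{i,1}(\overline x_i-\hat x_i),\qquad
\dot{\hat v}_i=u_i+C_{i,2}(\overline x_i-\hat x_i)+y_i,
\end{equation}
where $y_{i,j}=\hat W_{i,j}^T\Lambda_{i,j}(\gamma_i)$ is the network output. We stack the two weight estimates into a vector $\hat W_i$, so that $\|y_i\|^2\le l\|\hat W_i\|^2$. With $e_{i,1}=x_i-\hat x_i$, $e_{i,2}=v_i-\hat v_i$ and $n_i=\overline x_i-x_i$, we have
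\begin{equation}\label{edyn}
\dot e_{i,1}=e_{i,2}-C_{i,1}(e_{i,1}+n_i),\qquad
\dot e_{i,2}=D_i-y_i-C_{i,2}(e_{i,1}+n_i).
\end{equation}

\section{Main Result}\label{sec3}
The leader follows a path $x_1^r$ with speed $v^r=\dot x_1^r$. For $i\ge2$ the target is $x_i^r=\hat x_{i-1}-\ell_i$, with a constant offset $\ell_i$. By \cite[Eq.~(4)]{wang}, each follower inherits the reference speed of its predecessor, so every vehicle uses $v^r$. The tracking errors and the virtual controller are
\begin{equation}\label{zdef}
z_{i,1}=\hat x_i-x_i^r,\qquad z_{i,2}=\hat v_i-v^r-\alpha_i,\qquad \alpha_i=-K_{i,1}z_{i,1}.
\end{equation}
The control and update laws are
\begin{equation}\label{law}
\begin{aligned}
\mu_i&=-K_{i,2}z_{i,2}-z_{i,1}-y_i-\kappa(z_{i,2})\hat\sigma_i+\dot\alpha_i+\dot v^r,\\
\dot{\hat W}_{i,j}&=O_{i,j}(\Lambda_{i,j}z_{i,2,j}-\Xi_{i,j}\hat W_{i,j}),\\
\dot{\hat\sigma}_i&=\Delta_i[\kappa(z_{i,2})z_{i,2}-\Upsilon_i(\hat\sigma_i-\sigma_i^0)].
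\end{aligned}
\end{equation}
Here $\kappa(s)=\operatorname{diag}(\sgn s_1,\sgn s_2)$ and $\sigma_i^0$ is constant. The gain $K_{i,1}$ is positive definite, the gains $K_{i,2},O_{i,j},\Delta_i,\Upsilon_i$ are diagonal and positive definite, and the leakage coefficients $\Xi_{i,j}$ are positive.

\subsection{Fixed-threshold Strategy}
Given $\overline\varsigma_i>\varsigma_i>0$ and $\varepsilon_{i,j}>0$, put $t_i^0=0$ and
\begin{equation}\label{trig}
\begin{aligned}
w_{i,j}&=\mu_{i,j}-\overline\varsigma_i\tanh(\overline\varsigma_i z_{i,2,j}/\varepsilon_{i,j}),\\
u_i(t)&=w_i(t_i^k)\quad\text{for }t\in[t_i^k,t_i^{k+1}),\\
t_i^{k+1}&=\inf\{t>t_i^k:\|w_i(t)-w_i(t_i^k)\|\ge\varsigma_i\}.
\end{aligned}
\end{equation}
A \emph{solution} is a locally absolutely continuous trajectory on an interval $[0,T)$, $T\le\infty$, which the holding intervals of each vehicle cover. Events may accumulate at $T$, so this definition does not presuppose the absence of Zeno behavior. Differential relations hold almost everywhere.

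Let $r_i=v^r-\dot x_i^r$, where the dot is the true time derivative. Then \eqref{obs}, \eqref{zdef} and \eqref{law} give
\begin{equation}\label{zdyn}
\begin{aligned}
\dot z_{i,1}&=z_{i,2}-K_{i,1}z_{i,1}+C_{i,1}(e_{i,1}+n_i)+r_i,\\
\dot z_{i,2}&=-z_{i,1}-K_{i,2}z_{i,2}+C_{i,2}(e_{i,1}+n_i)-\kappa(z_{i,2})\hat\sigma_i+u_i-\mu_i.
\end{aligned}
\end{equation}

\subsection{Design Conditions}
We drop the index $i$ whenever the vehicle is fixed. Set
\[
k_1=\phi_{\min}(K_1),\qquad k_2=\phi_{\min}(K_2),\qquad
a=\frac{\|C_1\|^2}{k_1}+\frac{\|C_2\|^2}{k_2},\qquad \Xi=\min_j\Xi_j .
\]
Each vehicle is required to satisfy \emph{one} of two conditions.
\begin{itemize}
\item[(H1)] The input $\gamma$ contains $\hat v$, and $C_1,C_2$ are symmetric positive definite.
\item[(H2)] There are $P=P^T>0$ and $\theta\ge0$ such that $k_2\Xi^2>3al^2\theta$ and
\begin{equation}\label{H2}
2e^TP\left(Ae-\begin{bmatrix}0\\y\end{bmatrix}\right)\le-\|e_1\|^2+\theta\|y\|^2,
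\qquad A=\begin{bmatrix}-C_1&I\\-C_2&0\end{bmatrix},
\end{equation}
for all $e=(e_1,e_2)\in\mathbb R^4$ and $y\in\mathbb R^2$.
\end{itemize}

\begin{remark}
Condition (H1) is the natural implementation. Drag depends on speed, and $\hat v$ is the controller's estimate of the speed; the observer in \cite{li1} uses this input. For diagonal $C_1,C_2$, positivity says exactly that $A$ is Hurwitz. Condition (H2) holds for every Hurwitz $A$ once $\Xi$ is large enough. Indeed, if $A^TP+PA=-2I$, then Young's inequality gives \eqref{H2} with $\theta=\|P\|^2$.
\end{remark}

\section{Stability Analysis}\label{sec4}
Parts (i) and (ii) below are the two conclusions of \cite[Theorem~1]{wang}.

\begin{thm}\label{main}
Consider a solution of \eqref{plant}--\eqref{trig} under Assumptions \ref{a1}--\ref{a3} below, and let each vehicle satisfy (H1) or (H2).
\begin{itemize}
\item[(i)] The errors
\[
\hat x_i-x_i,\quad \hat v_i-v_i,\quad z_{i,1},\quad z_{i,2},\quad \hat W_{i,j}-W_{i,j}^*,\quad \hat\sigma_i-\sigma_i
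\]
and the signals $\hat v_i,\hat\sigma_i,\mu_i,w_i,u_i$ are bounded by constants independent of $T$.
\item[(ii)] Let Assumption \ref{a4} also hold. Put $\nu_i=\varrho_i+g_ih$, let $\overline\sigma_i$ bound $\|\hat\sigma_i\|$, and suppose that
\begin{equation}\label{jump}
J_i:=2\overline\sigma_i+2\|K_{i,1}\|\big(\|C_{i,1}\|\nu_i+\|C_{i-1,1}\|\nu_{i-1}\big)+J^r<\varsigma_i,
\end{equation}
where terms with vehicle index $0$ are omitted. Then $t_i^{k+1}-t_i^k\ge t_i^*$ for all $k$, with $t_i^*>0$ independent of $T$.
\item[(iii)] Replace $\sgn$ by a Lipschitz function $\psi$ with $|\psi|\le1$ and $s\psi(s)\ge0$. Then (i) still holds. Under Assumption \ref{a4}, every bounded time interval contains finitely many events, whether or not \eqref{jump} holds.
\end{itemize}
\end{thm}

The first two assumptions are those of \cite{wang}, where they are attributed to \cite{xue}. The other two specify the regularity of the data, which \cite{wang} leaves implicit.

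\begin{ass}\label{a1}
Each position $x_i(t)$ is differentiable and Lipschitz, with constant $g_i$. Thus $\|v_i\|\le g_i$.
\end{ass}
\begin{ass}\label{a2}
The samples satisfy $\|\overline x_i(t_k)-x_i(t_k)\|\le\varrho_i$.
\end{ass}
\begin{ass}\label{a3}
The sampling instants satisfy $t_0=0$, $t_k\to\infty$ and $t_{k+1}-t_k\le h$. Both $v^r$ and $\dot v^r$ are bounded.
\end{ass}
\begin{ass}\label{a4}
Each entry of $\gamma_i$ is an entry of $x_i,v_i,\hat x_i,\hat v_i$ or a given Lipschitz function of time. The acceleration $\dot v^r$ is a Lipschitz function plus a right-continuous step function $d$, which has finitely many jumps in bounded intervals and satisfies $\|d(t)-d(s)\|\le J^r$ for all $s,t$.
\end{ass}

\begin{proof}[Proof of (i)]
We use induction on $i$. Fix $i$, and put $X=(e_1,z_1,z_2,\hat W)$ and $R=1+\|X\|$. The letter $c$ denotes positive constants independent of $t$ and $T$.

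\emph{Lower-order terms.} The drag $D$ is bounded, $\|n\|\le\varrho+gh$, and \eqref{trig} gives $\|u-\mu\|\le\varsigma+\sqrt2\,\overline\varsigma$. The term $r$ is zero for the leader. For a follower it equals $v^r-\dot{\hat x}_{i-1}$, which is bounded by \eqref{obs} and the induction hypothesis. By \eqref{zdef} and Assumptions \ref{a1} and \ref{a3},
\begin{equation}\label{e2}
e_2=v-v^r+K_1z_1-z_2,\qquad\text{so}\qquad \|e_2\|\le cR.
\end{equation}
Let $m=\max_j\max\{|\hat\sigma_j(0)|,|\sigma_j^0|\}$. The $j$th entry of $\kappa(z_2)z_2$ lies in $[0,|z_{2,j}|]$, so variation of constants in \eqref{law} gives
\begin{equation}\label{sig}
-m\le\hat\sigma_j(t)\le m+\sup_{s\le t}|z_{2,j}(s)|/\phi_{\min}(\Upsilon).
\end{equation}
The lower bound implies $-z_2^T\kappa(z_2)\hat\sigma\le cR$.

\emph{Tracking errors.} Let $V_z=\|z_1\|^2+\|z_2\|^2$. Along \eqref{zdyn} the terms $z_1^Tz_2$ cancel. Young's inequality for $2z_1^TC_1e_1$ and $2z_2^TC_2e_1$ leaves
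\begin{equation}\label{Vz}
\dot V_z\le-k_1\|z_1\|^2-k_2\|z_2\|^2+a\|e_1\|^2+cR.
\end{equation}

\emph{Weights.} Let $V_W=\sum_j\Xi_j^{-1}\hat W_j^TO_j^{-1}\hat W_j$ and $b=l/\Xi^2$. Then
\begin{equation}\label{VW}
\dot V_W=\sum_j\big(2\Xi_j^{-1}z_{2,j}\Lambda_j^T\hat W_j-2\|\hat W_j\|^2\big)\le-\|\hat W\|^2+b\|z_2\|^2.
\end{equation}

\emph{Observer.} There is a positive definite quadratic form $V_e$ in $e=(e_1,e_2)$ such that
\begin{equation}\label{Ve}
\dot V_e\le-\|e_1\|^2+l\theta\|\hat W\|^2+cR,
\end{equation}
where we set $\theta=0$ under (H1). Under (H2), take $V_e=e^TPe$ and use \eqref{edyn}, \eqref{H2} and \eqref{e2}. Under (H1), take $V_e=(\|e_1\|^2+e_2^TC_2^{-1}e_2)/(2\phi_{\min}(C_1))$. By \eqref{edyn},
\[
\phi_{\min}(C_1)\dot V_e=-e_1^TC_1(e_1+n)-e_2^Tn+e_2^TC_2^{-1}(D-y).
\]
The terms containing $n$ or $D$ are at most $cR$. Since $\gamma$ contains $\hat v$, we have $\|e_2\|\le g+\|\gamma\|$. A Gaussian times a function of linear growth is bounded, so
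\[
\|e_2\|\,\|y\|\le(g+\|\gamma\|)\max_j\|\Lambda_j(\gamma)\|\,\|\hat W\|\le cR.
\]
This proves \eqref{Ve}.

\emph{The sum.} For $V=3aV_e+2V_z+(k_2/b)V_W$, inequalities \eqref{Vz}--\eqref{Ve} give
\[
\dot V\le-a\|e_1\|^2-2k_1\|z_1\|^2-k_2\|z_2\|^2-(k_2/b-3al\theta)\|\hat W\|^2+cR.
\]
Under either condition the quadratic part is negative definite in $X$. Also $V\le cR^2$ by \eqref{e2}. Hence $\dot V\le-\beta V+c$ for some $\beta>0$, and $V(t)\le\max\{V(0),c/\beta\}$.

This bounds $e_1,e_2,z_1,z_2$ and $\hat W$, and then \eqref{sig} bounds $\hat\sigma$. The parameter errors are bounded because $W^*$ and $\sigma$ are. Finally, $\hat v=v-e_2$ and $\dot\alpha=-K_1\dot z_1$ are bounded, and therefore so are $\mu$, $w$ and $u$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Insert $\dot{\hat x}=\hat v+C_1e_1+C_1n$, for vehicles $i$ and $i-1$, into $\dot\alpha_i=-K_{i,1}(\dot{\hat x}_i-\dot x_i^r)$. This gives
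\[
w=p+q-\kappa(z_2)\hat\sigma,\qquad q=d-K_{i,1}(C_{i,1}n_i-C_{i-1,1}n_{i-1}).
\]
Here $p$ is a linear combination of $z_1$, $z_2$, $y$, the $\tanh$ term, $v^r$, $\dot v^r-d$, and the signals $\hat v,e_1$ of the two vehicles. By (i), all states and errors have bounded derivatives. So does $y$, by Assumption \ref{a4} and because Gaussians have bounded gradients. Thus $p$ is Lipschitz, with a constant $L>0$ independent of $T$.

The functions $p$, $q$ and $\hat\sigma$ are right-continuous, and $\|\kappa\|\le1$. For any two consecutive events, \eqref{trig} therefore gives
\[
\varsigma\le\|(p+q)(t^{k+1})-(p+q)(t^k)\|+2\overline\sigma\le L(t^{k+1}-t^k)+J.
\]
This proves (ii), with $t^*=(\varsigma-J)/L$.

The proof of (i) used only $|\sgn s|\le1$ and $s\sgn s\ge0$, so it applies to $\psi$. Now $\kappa(z_2)\hat\sigma$ is Lipschitz too. Cut the time axis at the sampling instants and at the jumps of $d$. On each piece $\dot n=-v$, so $w$ is Lipschitz there, with a common constant $L'>0$. Events in the same piece are at least $\varsigma/L'$ apart, and a bounded interval meets finitely many pieces. This proves (iii).
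\end{proof}

\begin{remark}
By \eqref{sig}, one may take $\overline\sigma=\sqrt2\,(m+B/\phi_{\min}(\Upsilon))$, where $B$ is the bound on $\|z_2\|$ obtained from $V$. For given constants in the assumptions, $B$ does not depend on $\Upsilon$. Hence \eqref{jump} holds for all large $\phi_{\min}(\Upsilon)$, provided it holds with $\sqrt2\,m$ in place of $\overline\sigma$.
\end{remark}

\section{Illustrative Examples}\label{sec5}
We first check the design conditions for the gains used in \cite{wang}, and then give the two counterexamples.

\subsection{Parameter setting of the original paper}
The simulations in \cite{wang} use $C_1=5I$, $C_2=50I$, $K_1=I/2$, $K_2=20I$ and $l=5$, so $a=175$. If $\gamma$ contains $\hat v$, then (H1) holds. For any other input, put $f=e_2-5e_1$ and
\[
e^TPe=(100\|e_1\|^2+\|e_2\|^2+\|f\|^2)/250.
\]
The left side of \eqref{H2} then equals
\[
-\|e_1\|^2+\tfrac1{500}\|y\|^2-\|e_1+y/50\|^2-\tfrac1{25}\|f+y/5\|^2.
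\]
Thus $\theta=1/500$ is admissible, and (H2) holds for $\Xi\ge1.15$. The proof in \cite{wang} needs $\Xi>2$ for its decay rate to be positive. For these gains, part (i) therefore covers every network input and every leakage that the original proof allows.

\subsection{Unbounded errors without a design condition}
Take $N=l=1$, $\gamma=v$, $\Lambda_j=e^{-\|v\|^2}$, $D=(-12e^{-\|v\|^2},0)$ and exact samples. Let $C_1=10I$, $\Xi_j=3$ and $\sigma^0=0$, and let $C_2,K_1,K_2,O_j,\Delta,\Upsilon$ be identities. Let $\varsigma=2$ and $\overline\varsigma=9$, and choose $\varepsilon_j=\varepsilon$ with $\tanh(36/\varepsilon)=8/9$. Set all lateral variables to zero. In the longitudinal direction, take $x^r=8t+22$ and
\[
x=v=0,\quad u=12,\quad \hat x=t+3,\quad \hat v=10t+31,\quad \hat W=t+1,\quad \hat\sigma=3t+1.
\]
Then $\Lambda_j=1$, $z_1=-7t-19$ and $z_2=3t+4$. Substitution verifies \eqref{plant}, \eqref{obs} and both update laws, and
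\[
\mu=-(3t+4)+(7t+19)-(t+1)-(3t+1)+7=20.
\]
Hence $w=20-9\tanh(9z_2/\varepsilon)$ starts at $12$ and stays in $(11,12]$. No further event occurs, and $u=12$ is the input prescribed by \eqref{trig}.

Assumptions \ref{a1}--\ref{a4} hold, yet all six errors are unbounded. The example also meets the requirements implicit in the proof in \cite{wang}. The matrix $A$ is Hurwitz and $\Xi>2$ with $O_j=1$. Moreover, $\phi_{\min}(Q)>3\|P\|^2$ holds once a positive definite pair with $A^TP+PA=-Q$ is scaled down.

\subsection{A zero inter-execution time without the jump condition}
Take $N=1$, $\gamma=\hat v$, $x^r\equiv0$ and any gains satisfying (H1). Let $\hat x(0)=\hat v(0)=0$, so that $z_1(0)=z_2(0)=0$. Let the first entry of $\hat\sigma(0)$ be $s>\varsigma$, and let the first entry of $C_2\overline x(0)$ be positive.

Suppose that $t^1>0$. Then $u=w(0)=\mu(0)$ near $t=0$, and by \eqref{zdyn} the right derivative of $z_2$ at $0$ is $C_2\overline x(0)$. The signum of the first entry of $z_2$ is therefore $0$ at $t=0$ and $1$ for small $t>0$. So the first entry of $w(t)-w(0)$ tends to $-s$ as $t\downarrow0$. Since $s>\varsigma$, rule \eqref{trig} gives $t^1=0$, a contradiction. The first inter-execution time cannot be positive.

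\section{Conclusion}\label{sec6}
With bounded speeds and data, and under (H1) or (H2), the error bounds claimed in \cite[Theorem~1]{wang} follow by adding three differential inequalities. For regular data, the jump condition \eqref{jump} then gives a minimum inter-execution time. Without added hypotheses, both claims fail.

As in \cite{wang}, Assumption \ref{a1} is a hypothesis on the closed-loop trajectory, and it would be useful to derive it from a bound on the sampling period. The relative and switched thresholds of \cite[Theorems~2 and~3]{wang} have not been treated here.

\end{document}
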